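# A Sharp Computational Threshold for Networks of Mutually Exclusive Patterns and Co-occurring Gene Pairs

Claude

*Autonomous unpublished manuscript*

## Abstract

Genes of one cancer pathway are rarely altered together, but many genes serve several pathways, and alteration calls contain errors. The generative model of Szczurek and Beerenwinkel accounts for errors in a single gene set. For overlapping gene sets, the likelihood becomes a sum over exponentially many explanations of each tumor. We determine when this sum can be approximated efficiently. We allow any number of independent patterns, each either exclusive, in the sense of a log-concavity condition that limits its impurity, or an arbitrary pattern on two genes. Fix rational false positive and false negative rates α > 0 and β ≥ 0 with α + β < 1, and let each gene lie in at most Δ ≥ 2 patterns. If β = 0 or β/(1−α−β) ≥ (1−2/Δ)^Δ, a Metropolis sampler approximates the likelihood and the posterior of every observation, in time polynomial in the size of the network and the numerical range of its parameters. For every other β, the likelihood is NP-hard to approximate in the worst case, even within an exponential factor. With unlimited overlap the threshold is e⁻². If errors hide individual hits rather than whole genes, the same networks are tractable at all these error rates.

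## Author Summary

To fit a pathway model to a tumor, one has to decide which pathways account for the recorded alterations and which alterations went unrecorded. When pathways share genes, these decisions interact. We study independent exclusive patterns, combined with pairs of genes that may be altered together. For such networks, false positives never make the computation intractable. False negatives can, and they do so precisely when they are possible but rare. With unlimited overlap, the critical false negative rate is about 12%. A slightly different description of false negatives, which changes nothing for a single pathway, removes the difficulty.

## Introduction

Mutual exclusivity of alterations is a standard source of evidence that genes act in a common cancer pathway. It has been assessed with combinatorial weights [1,2], exact tests [3] and waiting time models [4]. Szczurek and Beerenwinkel [5] introduced a generative model with coverage, impurity, false positives and false negatives, so that patterns could be estimated and compared by likelihood. Their algorithms are fast because there is one gene set and its genes are interchangeable. They proposed two extensions: gene-specific rates, and several gene sets with shared error rates.

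These extensions are needed to describe a tumor as a whole, and they change the computational problem. A gene shared by several pathways may have been altered through any of them. Related sums arise in diagnostic networks, where the standard exact algorithm is exponential in the number of positive findings [6]. Approximate inference in general Bayesian networks is NP-hard [7]. The question is whether exclusivity supplies enough structure to do better, and whether that structure survives observation errors.

The closest results come from approximate counting. Patterns without impurity or false negatives lead to mixtures of matching and edge cover constraints, of the kind treated by canonical paths [8–10]. Chen and Gu [11] gave a coupling for edge models with log-concave vertex weights and deduced rapid mixing on graphs of bounded degree. A gene that may be a false negative has a weight that is not log-concave. In the special case where all patterns are co-occurring pairs and no alteration is recorded, the model is a ferromagnetic two-spin system. The constant e² below is then the weak-coupling limit of a threshold of Guo and Lu [12].

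Here, we give a complete dichotomy for networks of independent exclusive patterns and arbitrary pairs, with a positive false positive rate. It covers every observation, every pattern size and every bound on the overlap. First, we treat errors that preserve log-concavity. We combine the coupling of [11] with the idea of turning couplings into flows [13]. Next, we bound how far one additional hit can propagate through possible false negatives. This new inequality gives the threshold. We convert it into a mixing bound by spectral independence [14] and localization [15], following [16] at the critical point. Finally, we prove matching hardness using a gadget of Sly and Sun [17].

## Results

### Modeling overlapping patterns

A *network* consists of n genes and K patterns. In each patient, pattern j hits a random subset $A_j$ of its gene set $M_j$. The patterns act independently, with

$$P(A_j=A)=f_j(|A|)\prod_{g\in A}w_{jg},\qquad A\subseteq M_j, \tag{1}$$

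where $w_{jg}>0$ and $f_j\ge0$. The *overlap* is the largest number of gene sets that contain one gene.

A pattern is *exclusive* if the support of $f_j$ is an interval and $f_j(k)f_j(k+2)\le f_j(k+1)^2$ for all k. The inequality says that any two of its genes have odds ratio at most one, given the state of the others. A network is *admissible* if every pattern is exclusive or has exactly two genes. Two-gene patterns can describe co-occurrence, as caused by one deletion that removes two neighboring genes.

The pattern of [5] on s genes, with coverage γ and impurity δ, has $w_{jg}=1$ and

$$f(0)=1-\gamma,\qquad f(k)=\gamma\,\frac ks\,\delta^{k-1}(1-\delta)^{s-k}\quad(1\le k\le s).$$

For γ > 0, δ < 1 and s ≥ 2, it is exclusive exactly when

$$\gamma(1-\delta)^s\ge 2s\delta(1-\gamma). \tag{2}$$

For example, five genes with δ = 0.05 and γ ≥ 0.4 satisfy (2). Patterns without impurity are exclusive for arbitrary gene-specific rates.

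Let $k_g$ be the number of patterns that hit gene g, and let $Y_g\in\{0,1\}$ be its recorded status. Given the hits, the records are independent. Throughout, α > 0 and β ≥ 0 are fixed rationals with α + β < 1. We consider two error mechanisms:

$$\text{gene-level:}\quad P(Y_g=0\mid k_g)=\beta+(1-\alpha-\beta)\mathbf 1\{k_g=0\}, \tag{3}$$

$$\text{hit-level:}\quad P(Y_g=0\mid k_g)=(1-\alpha)\left(\frac{\beta}{1-\alpha}\right)^{k_g}. \tag{4}$$

Under (3), an altered gene is missed with probability β however often it was hit. Under (4), each hit has its own chance of being detected. The mechanisms agree for $k_g\le1$, so both reduce to the errors of [5] for a single pattern.

Parameters are rational. Let N be an upper bound on n, K, $\sum_j|M_j|$, all $w_{jg}^{\pm1}$, and the ratios, in both directions, of successive nonzero values of each $f_j$.

We call a class of networks *tractable* if a randomized algorithm does the following for every network in the class, every record y and every ε ∈ (0,1), in time polynomial in N, the input length and 1/ε:

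- It returns $P(Y=y)$ within a factor 1 ± ε, with probability at least 3/4.
- If $P(Y=y)>0$, it samples $(A_1,\dots,A_K)$ from the posterior, within total variation distance ε.

These two operations supply the per-patient likelihoods used in model comparison and the expectations used in the E-step of an EM algorithm.

### Inference with hit-level errors

**Theorem 1.** *With hit-level errors, admissible networks of unlimited overlap are tractable for all fixed α > 0 and β ≥ 0 with α + β < 1.*

This includes β = 0, the assumption under which [5] analyzed pan-cancer data.

### Inference with gene-level errors

Define

$$\lambda=\frac{\beta}{1-\alpha-\beta},\qquad \lambda_\Delta=\left(1-\frac2\Delta\right)^{\Delta},\qquad \lambda_\infty=e^{-2}.$$

**Theorem 2.** *Fix rational α > 0 and β ≥ 0 with α + β < 1, and fix Δ ∈ {2, 3, …, ∞}. Consider admissible networks of overlap at most Δ, with gene-level errors.*

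*(a) If β = 0 or $\lambda\ge\lambda_\Delta$, they are tractable.*

*(b) If $0<\lambda<\lambda_\Delta$, there is c > 0 such that approximating $P(Y=y)$ within a factor $e^{cn}$ is NP-hard, even when N = O(n).*

Thus, unless NP = RP, condition (a) is necessary and sufficient. The degree of the polynomial in (a) may depend on α, β and Δ. Table 1 gives the thresholds on the scale of the false negative rate.

**Table 1.** The likelihood is hard to approximate when β/(1−α) is positive and below the listed value.

| Overlap Δ | 2 | 3 | 4 | 5 | 10 | unlimited |
|---|---|---|---|---|---|---|
| Threshold | 0 | 1/28 | 1/17 | 0.072 | 0.097 | 1/(1+e²) ≈ 0.119 |

The mechanism is as follows. Adding one hit to the explanation of a tumor sets off a chain of reassignments. At an exclusive pattern or a recorded alteration, the chain continues in at most one direction. At a gene recorded as unaltered, it can branch: once that record is known to be wrong, further hits on the gene carry no penalty. The smaller β is, the larger the penalty that disappears. At β = 0 the gene cannot be hit at all.

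### The role of exclusivity

The sharp bound in Theorem 2(b) uses co-occurring pairs. Hardness at small β does not need them. On the other hand, the restriction on larger patterns cannot simply be dropped.

**Proposition 1.** *With gene-level errors, approximating the likelihood within a factor $e^{cn}$, for some c > 0, is NP-hard in each of the following cases.*

*(a) All patterns have two genes, full coverage and no impurity, the overlap is four, and 0 < β/(1−α) < 1/28.*

*(b) Patterns of [5] may have any size and impurity, the overlap is two, and α > 0 and β ≥ 0 are any fixed rates with α + β < 1.*

All proofs are given in Materials and Methods and Text S1.

## Discussion

Exclusivity makes likelihood inference possible in networks whose overlap structure is otherwise unrestricted. For admissible networks, the only obstacle is the loss of whole genes at a small positive rate, and Theorem 2 locates this obstacle exactly. The choice between (3) and (4) is invisible for one pattern but decisive for many. Mechanism (4) is natural when separate lesions are called separately. Mechanism (3) is natural when a whole gene is poorly measured.

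The results have several limits. Hardness is a worst-case statement, and the record used in its proof is unlikely under the model. We do not know whether records drawn from the model are tractable below the threshold. If co-occurring pairs are forbidden, a gap remains between Theorem 2(a) and Proposition 1(a). Condition (2) is a real restriction: the fitted parameters of the three significant glioblastoma patterns in Table 1 of [5] violate it. Dependence between pathways is not covered.

Finally, we evaluate a given network. We do not search for its gene sets or guarantee that EM reaches a global maximum. The polynomial bounds have not been optimized, and the sampler has not been tested on tumor data.

## Materials and Methods

### Edge systems

An *edge system* is a loopless multigraph with m edges, positive edge weights $w_e$, and a function $f_v$ on the nonnegative integers at each vertex. It defines a law on edge subsets x,

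$$\pi(x)=\frac1Z\prod_{e\in x}w_e\prod_v f_v(d_v(x)),$$

where $d_v(x)$ counts the edges of x at v. Fix R ≥ 1. Every vertex is of one of two kinds.

- A *regular* vertex has $f_v$ positive and log-concave, with $1/R\le f_v(k+1)/f_v(k)\le R$.
- A *silent* vertex has degree at most Δ and $f_v(k)=\lambda_v+\mathbf 1\{k=0\}$, where $\lambda_v\ge\lambda>0$.

For a function φ, put

$$\mathcal E_\pi(\varphi)=\sum_{\{x,x'\}}\min\{\pi(x),\pi(x')\}\,(\varphi(x)-\varphi(x'))^2,$$

where the sum is over unordered pairs that differ in one edge.

**Theorem 3.** *An edge system without silent vertices satisfies $\operatorname{Var}_\pi\varphi\le6m^3R^2\,\mathcal E_\pi(\varphi)$ for every φ. A system with m ≥ 1 edges and at most n ≥ 1 silent vertices satisfies*

$$\operatorname{Var}_\pi\varphi\le 6m^3R^2\left(1+\frac{n\Lambda}{\lambda}\right)\mathcal E_\pi(\varphi)$$

*in each of the following cases, where $L=\min\{\Delta,\ e(2+\log(3mn))\}$:*

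- *$\lambda>\lambda_\Delta$, with $\Lambda=\exp\big(L/(\lambda-\lambda_\Delta)\big)$;*
- *$\lambda=\lambda_\Delta$ and Δ < ∞, with $\Lambda=\exp\big((1+\Delta\log n)/\lambda\big)$.*

For fixed λ and Δ, the constant is polynomial in m, n and R.

### From a network to an edge system

**Patterns.** Create a vertex for each gene and for each exclusive pattern. Join an exclusive pattern to its genes by edges of weight $w_{jg}$, and give it the function $f_j$.

Every remaining pattern is a pair {g,h} whose outcome probabilities satisfy $P_0P_{gh}>P_gP_h$. It is the union of three independent events: a hit on g, a hit on h, and a double hit on both. Their odds are, respectively,

$$\frac{P_g}{P_0},\qquad\frac{P_h}{P_0},\qquad\frac{P_0P_{gh}-P_gP_h}{(P_0+P_g)(P_0+P_h)}.$$

Represent the double hit by an edge gh, weighted by its odds. Sum out the single hits. This multiplies the coefficient 1−α−β in (3), or the leading factor 1−α in (4), by a gene-specific number $c_g\in(0,1]$. The degree of each gene is at most the overlap.

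**Genes.** Give gene g the function $k\mapsto P(Y_g=y_g\mid k)$. Put τ = α if β = 0, and τ = min(α,β) otherwise.

- If $y_g=1$, the function is nondecreasing, concave and at least α, under either mechanism. The vertex is regular for R ≥ 1/τ.
- If $y_g=0$ and β = 0, delete the gene and its edges, keeping track of the constant factor.
- If $y_g=0$ and β > 0, the function is geometric under (4), so the vertex is regular. Under (3), it is silent up to a constant factor, with parameter $\lambda/c_g\ge\lambda$.

All ratios of successive values of the remaining gene functions lie in [τ, 1/τ]. If a pattern now has fewer edges than the minimum of its support, the likelihood is zero. Otherwise it is positive.

**Removing zeros.** Put $R=8N^3/\tau$. Extend each $f_j$ beyond its support, dividing by R at each step away from the support. The pattern vertices are now regular. Call x *valid* if every pattern has its degree in its original support. Conditioned on validity, π is the posterior of the edges. The likelihood is a known constant times $Z\,\pi(\text{valid})$.

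We claim that π(valid) ≥ 1/2. Condition on all edges not incident to pattern j. Its d edges then have effective weights in [τ/N, N/τ], and its degree has law proportional to $f_j(k)W_k$. Here $W_k$ is the kth elementary symmetric polynomial of the effective weights. Adding one edge in all possible ways shows that

$$\tau/N^2\le W_{k+1}/W_k\le N^2/\tau\qquad(0\le k<d).$$

Each step away from the original support therefore reduces the probability by a factor of at least 8N. So pattern j is invalid with probability at most 2/(8N−1) ≤ 1/(2N). A union bound proves the claim.

### Sampling and likelihood estimation

> **Box 1. Posterior sampler.**
>
> 1. Build the edge system and start from any edge subset x.
> 2. Choose a uniform edge, and let x′ be x with that edge switched. Move to x′ with probability ½ min{1, π(x′)/π(x)}. Repeat for the number of steps given below.
> 3. If x is invalid, start again.
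> 4. Given x and y, sample the single hits that were summed out. They are independent across genes, and for each gene they can be drawn by dynamic programming over their number.

**Proof of Theorems 1 and 2(a).** Theorem 3 applies in all the stated cases. For Δ = ∞, the rational number λ cannot equal e⁻².

The chain in step 2 is lazy and reversible, with Dirichlet form $\mathcal E_\pi/(2m)$. If B is the constant in Theorem 3, it is within ε of π after $2mB\log(1/(\varepsilon\min_x\pi(x)))$ steps [18]. This number is polynomial. Since π(valid) ≥ 1/2, it suffices to allow O(log(2/ε)) restarts.

To estimate Z, use the standard reduction from counting to sampling [19]. Fix the edges one at a time to their empirically more frequent values, and estimate the conditional probability of each choice. Fixing an edge gives another edge system with the same bounds (Text S1), so the sampler remains available. The product of these estimates approximates π(x) for one x, and hence determines Z. Sampling also estimates π(valid) to the required relative accuracy. ∎

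## Supporting Information

### Text S1. Proofs

#### Shifting a vertex

For an edge system I, let $I^v$ be the system with $f_v(k)$ replaced by $f_v(k+1)$. We call this a *shift* at v. A shifted regular vertex stays regular. A shifted silent vertex has a constant function and becomes regular.

Let e = uv be an edge, and let J be I with e deleted. Conditioning on the absence of e gives J. Conditioning on its presence gives $J^{uv}$.

The first lemma is the coupling step of Chen and Gu [11].

**Lemma 1.** *Let v be a regular vertex with at least one edge. There is an edge e = uv whose states under I and $I^v$ can be coupled so that the two conditional systems differ by one shift, at v or at u.*

*Proof.* The density of $I^v$ relative to I is proportional to $f_v(d_v+1)/f_v(d_v)$, which is nonincreasing in $d_v$. So the mean of $d_v$ is at least as large under I as under $I^v$. Some edge e = uv is therefore at least as likely to be present under I. Couple its states monotonically. The outcomes (0,0), (1,1) and (1,0) leave the pairs

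$$(J,\ J^v),\qquad(J^{uv},\ (J^{uv})^v),\qquad((J^v)^u,\ J^v).\qquad∎$$

#### Systems without silent vertices

**Lemma 2.** *If all vertices are regular, then $\operatorname{Var}_\pi\varphi\le6m^3R^2\mathcal E_\pi(\varphi)$.*

*Proof.* Let ν and ν′ be the laws of two such systems that have at most m edges and differ by one shift, in either direction. Then $R^{-2}\le\nu/\nu'\le R^2$. We first show that

$$(E_\nu\varphi-E_{\nu'}\varphi)^2\le2m^2R^2\,\mathcal E_{\nu'}(\varphi). \tag{5}$$

Generate X ∼ ν and X′ ∼ ν′ together, revealing one edge at a time by Lemma 1. If the shifted vertex has no edges left, the two conditional laws agree, and we reveal the remaining edges identically. Let $X_t$ agree with X′ on the first t revealed edges and with X on the others.

Given the first t steps, the unrevealed parts of X and X′ have laws that differ by one shift. Hence

$$P(X_t=x)\le R^2P(X'=x)=R^2\nu'(x).$$

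It follows that $P(X_{t-1}=x,X_t=x')\le R^2\min\{\nu'(x),\nu'(x')\}$. The sequence $X_t$ leads from X to X′ and changes at most one edge per step. By Cauchy–Schwarz, the left side of (5) is at most

$$m\sum_tE\big(\varphi(X_t)-\varphi(X_{t-1})\big)^2\le 2m^2R^2\mathcal E_{\nu'}(\varphi).$$

Now fix an edge e = uv, present with probability p under π. Let $\nu_0,\nu_*,\nu_1$ be the laws of $J,J^u,J^{uv}$. Let $\varphi_0$ and $\varphi_1$ be φ with e absent and present. Then

$$\mathcal E_\pi(\varphi)=(1-p)\mathcal E_{\nu_0}(\varphi_0)+p\,\mathcal E_{\nu_1}(\varphi_1)+\sum_x\min\{(1-p)\nu_0(x),\,p\nu_1(x)\}\,(\varphi_1(x)-\varphi_0(x))^2. \tag{6}$$

Write

$$E_{\nu_1}\varphi_1-E_{\nu_0}\varphi_0=(E_{\nu_1}\varphi_1-E_{\nu_*}\varphi_1)+E_{\nu_*}(\varphi_1-\varphi_0)+(E_{\nu_*}\varphi_0-E_{\nu_0}\varphi_0).$$

Apply (5) to the first and last terms. For the middle term, use Jensen's inequality and $\nu_*\le R^2\min\{\nu_0,\nu_1\}$. Comparison with (6) gives

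$$p(1-p)(E_{\nu_1}\varphi_1-E_{\nu_0}\varphi_0)^2\le6m^2R^2\mathcal E_\pi(\varphi).$$

The left side is the variance explained by e. Reveal all edges in a fixed order, and apply this bound to each conditional system. By (6), the conditional forms at each stage average to at most $\mathcal E_\pi(\varphi)$. Summing the m contributions proves the lemma. ∎

#### The influence of one hit

Extend the state by marking each silent vertex v as *open*, with factor $\lambda_v$, or *closed*, with factor $\mathbf 1\{d_v=0\}$. Summing over the marks returns π. Let $p_h(I)$ be the probability that h is closed, with $p_h(I)=0$ if h is regular. Write p(I) for the vector of these probabilities.

Consider a silent vertex v with edges $e_1,\dots,e_d$, where $e_i=vu_i$. Let $\nu_i$ be the law given that v is open and $e_1,\dots,e_i$ are absent. Put

$$a_i=\nu_{i-1}(e_i\text{ is present}),\qquad Q_i=\prod_{l\le i}(1-a_l),\qquad q_v=Q_d.$$

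Then $p_v=q_v/(q_v+\lambda_v)$. Given that v is closed, the rest of the state has law $\nu_d$.

Let $J_i$ be the system in which v has a constant function and $e_1,\dots,e_i$ are deleted. It has law $\nu_i$, and $J_0=I^v$. Conditioning on $e_i$ gives

$$p(J_{i-1})-p(J_i)=a_i\big(p(J_i^{u_i})-p(J_i)\big). \tag{7}$$

**Lemma 3.** *Let $\lambda>\lambda_\Delta$ and $\kappa=1/(\lambda-\lambda_\Delta)$. If v is regular, or silent of degree at most Δ−1, then*

$$\|p(I)-p(I^v)\|_1\le\kappa.$$

*Proof.* We use induction on the number of edges. Note that deleting an edge leaves each of its silent endpoints with degree at most Δ−1.

Suppose v is regular. If it has no edges, the difference is zero. Otherwise, Lemma 1 writes the difference as a convex combination of three differences to which the induction hypothesis applies.

Suppose v is silent, and put $q=q_v$ and $\sigma=\sum_ia_i$. The coordinate v contributes $p_v$. The other coordinates contribute $p_v\|p(J_d)-p(J_0)\|_1$. By (7) and induction,

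$$\|p(I)-p(I^v)\|_1\le p_v(1+\kappa\sigma)\le\frac{q(1+\kappa\sigma)}{q+\lambda}. \tag{8}$$

We claim that

$$q(\sigma-1)\le\lambda_\Delta. \tag{9}$$

For finite Δ, put D = Δ−1 and pad the $a_i$ with zeros to length D. The inequality of arithmetic and geometric means gives $q\le(1-\sigma/D)^D$. On [0,D], the function $(\sigma-1)(1-\sigma/D)^D$ is largest at σ = 2D/(D+1), where it equals

$$\left(\frac{D-1}{D+1}\right)^{D+1}=\lambda_\Delta.$$

For Δ = ∞, use $q\le e^{-\sigma}$ and $(\sigma-1)e^{-\sigma}\le e^{-2}$. This proves (9) for σ ≥ 1, and it is trivial for σ < 1.

By (9) and q ≤ 1,

$$q(1+\kappa\sigma)\le1+\kappa\lambda_\Delta+\kappa q=\kappa(\lambda+q).$$

So (8) is at most κ. ∎

#### A spectral bound

Let C be the random set of closed vertices. For silent g and h, define

$$\Psi_{gh}=P(h\in C\mid g\in C)-p_h.$$

This matrix is similar to the covariance matrix of the variables $\mathbf 1\{g\in C\}/\sqrt{p_g}$. Let η be its largest eigenvalue. By Cauchy–Schwarz, every function ψ of C satisfies

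$$\sum_g\frac{\operatorname{Cov}(\psi,\mathbf 1\{g\in C\})^2}{p_g}\le\eta\operatorname{Var}\psi. \tag{10}$$

**Lemma 4.** *If $\lambda>\lambda_\Delta$, and there are at most m edges and at most n silent vertices, then $\eta\le1+\min\{L\kappa,\ n/\lambda\}$.*

*Proof.* The diagonal entries of Ψ lie in [0,1]. Given the other marks, a vertex is closed with probability at most 1/(1+λ). So each off-diagonal entry has absolute value at most 1/λ, and η ≤ 1 + n/λ.

Fix g, and use the notation of (7) with v = g. For h ≠ g,

$$|\Psi_{gh}|\le\sum_ib_{ih},\qquad\text{where } b_{ih}=(1-p_g)\,|p_h(J_i)-p_h(J_{i-1})|.$$

Equation (7) and Lemma 3 give

$$\sum_hb_{ih}\le\kappa a_i. \tag{11}$$

Bounding the row sums of Ψ gives η ≤ 1 + Δκ.

For a bound that is independent of Δ, we use weighted row sums. The quantity $(1-p_g)Q_i\,p_h(J_i)$ is the probability of an event that implies h ∈ C, so it is at most $p_h$. The same holds for i−1. Also $Q_i\le Q_{i-1}$ and $p_h\le q_h/\lambda\le\kappa q_h$. Therefore

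$$b_{ih}\le\kappa q_h/Q_i. \tag{12}$$

Put M = 3mn and θ = 1/log M < 1, and give vertex h the weight $q_h^{-\theta}$. For each i, there are two cases.

- If $q_h\ge Q_i/M$, the weight is at most $eQ_i^{-\theta}$, and we use (11).
- If $q_h<Q_i/M$, then (12) gives $b_{ih}q_h^{-\theta}\le e\kappa Q_i^{-\theta}/M$.

There are at most mn pairs (i,h), and $q_g=Q_d\le Q_i$. Consequently

$$\sum_{h\ne g}|\Psi_{gh}|\left(\frac{q_g}{q_h}\right)^{\theta}\le e\kappa\left(1+\sum_ia_i\,(Q_d/Q_i)^\theta\right).$$

Put $s_i=\sum_{l>i}a_l$, so that $Q_d/Q_i\le e^{-s_i}$. The intervals $[s_i,s_i+a_i]$ have disjoint interiors and length at most one. Hence

$$\sum_ia_ie^{-\theta s_i}\le\int_0^\infty e^{-\theta\max\{s-1,0\}}\,ds=1+\log M.$$

The largest weighted absolute row sum bounds the spectral radius. Thus η ≤ 1 + eκ(2 + log M). ∎

#### Proof of Theorem 3

Lemma 2 is the first assertion. For the second, let μ be the law of C. It is positive on every set of silent vertices. We first prove, by the localization method of [15,16], that

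$$\operatorname{Var}_\mu\psi\le\Lambda\sum_C\mu(C)\sum_{g\in C}\big(\psi(C)-\psi(C\setminus g)\big)^2. \tag{13}$$

Let $S_t$ retain each element of C independently with probability t, and put $V(t)=E\operatorname{Var}(\psi\mid S_t)$. Define

$$z_S(t)=\sum_{C\supseteq S}\mu(C)(1-t)^{|C\setminus S|},\qquad \psi_S(t)=\frac1{z_S(t)}\sum_{C\supseteq S}\mu(C)(1-t)^{|C\setminus S|}\psi(C).$$

Then $V(t)=E\psi^2-\sum_St^{|S|}z_S\psi_S^2$. We have $z_S'=-\sum_{g\notin S}z_{S\cup g}$, and the products $z_S\psi_S$ satisfy the same identity. Differentiating gives

$$-V'(t)=\sum_St^{|S|}\sum_{g\notin S}z_{S\cup g}\,(\psi_{S\cup g}-\psi_S)^2. \tag{14}$$

In particular, −V′(1) is the double sum in (13). Also V(1) = 0 and $V(0)=\operatorname{Var}_\mu\psi$.

For 0 < t < 1, conditioning on $S_t=S$ deletes the vertices of S with their edges and divides each remaining $\lambda_v$ by 1−t. In this conditional system, g is closed with probability $p_g=(1-t)z_{S\cup g}/z_S$, and

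$$\operatorname{Cov}(\psi,\mathbf 1\{g\in C\})=p_g(\psi_{S\cup g}-\psi_S).$$

Apply (10) and Lemma 4 with $\lambda/(1-t)>\lambda_\Delta$ in place of λ. Equation (14) becomes

$$-V'(t)\le\left(\frac1{1-t}+\rho(t)\right)V(t),\qquad \rho(t)=\min\left\{\frac{L}{\lambda-\lambda_\Delta+t\lambda_\Delta},\ \frac n\lambda\right\}.$$

So W(t) = V(t)/(1−t) satisfies W′ ≥ −ρW, and W(t) tends to −V′(1) as t → 1. It follows that

$$V(0)\le-V'(1)\exp\int_0^1\rho(t)\,dt.$$

If $\lambda>\lambda_\Delta$, the integral is at most $L/(\lambda-\lambda_\Delta)$. If $\lambda=\lambda_\Delta$, splitting at t = 1/n bounds it by (1 + Δ log n)/λ. This proves (13).

Now take ψ(C) = E[φ | C]. For g ∈ C, the edge law given C is the edge law given C∖g, further conditioned on $d_g=0$. Let q be the probability of that event given C∖g. Then

$$\big(\psi(C)-\psi(C\setminus g)\big)^2\le\frac{\operatorname{Var}(\varphi\mid C\setminus g)}q,\qquad\mu(C)=\frac q{\lambda_g}\,\mu(C\setminus g).$$

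Substituting in (13) and using the law of total variance gives

$$\operatorname{Var}_\pi\varphi\le\left(1+\frac{n\Lambda}\lambda\right)E\operatorname{Var}(\varphi\mid C).$$

Given C, the closed vertices are deleted and the open ones have constant functions, so Lemma 2 applies. Finally, $\sum_C\mu(C)\,\mathcal E_{\pi(\cdot\mid C)}(\varphi)\le\mathcal E_\pi(\varphi)$, because a sum of minima is at most the minimum of the sums. ∎

#### Published results used for hardness

A *zero-field Ising model with ratio r* weights a configuration of ±1 spins by r raised to the number of edges with unequal spins. Let D ≥ 3. We use the following results.

**(H1)** [17] On D-regular graphs with h vertices, each of the following partition functions is NP-hard to approximate within $e^{ch}$, for some c > 0:

- the sum of $z^{|S|}$ over independent sets S, for fixed $z>(D-1)^{D-1}/(D-2)^D$;
- the zero-field Ising partition function, for fixed r > D/(D−2).

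**(H2)** [17, Section 4] Fix 0 < b < (D−2)/D. There is ξ ∈ (0,1) such that, for every positive multiple T of four, there is a finite graph with these properties:

- It has T *terminals* of degree D−1, and all other vertices have degree D.
- Under the zero-field Ising model with ratio b, the law of the terminal spins is pointwise within a factor 4 of the equal mixture of two product laws. In one, all spins have mean ξ. In the other, they have mean −ξ.

This is the bipartite gadget of [17] for the zero-field antiferromagnet, with the spins on one side reversed.

**(H3)** [20] There is $\varepsilon_0>0$ such that it is NP-hard to approximate the maximum cut of a 3-regular graph on h vertices within additive error $\varepsilon_0h$.

#### Proof of Theorem 2(b)

Since $\lambda_2=0$ and $\lambda_\Delta\to e^{-2}$, it suffices to treat finite Δ ≥ 3. Take y = 0. Expanding (3) gives

$$P(Y=0)=(1-\alpha-\beta)^n\sum_{O\subseteq[n]}\lambda^{|O|}\prod_jP(A_j\subseteq O). \tag{15}$$

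Put $b=\lambda^{1/\Delta}<(\Delta-2)/\Delta$ and $\gamma=1-b^2$. We use the two-gene patterns of [5] with coverage γ and impurity 1 or 0, and call them *joint* and *pure* pairs.

Every gene will lie in exactly Δ pairs. Give gene g the spin $s_g=+1$ if g ∈ O, and −1 otherwise. Its factor in (15) is $\lambda^{1/2}(b^{s_g/2})^\Delta$. Assign one factor $b^{s_g/2}$ to each pair containing g. The weights of the pairs become:

| Spins | Joint pair | Pure pair |
|---|---|---|
| (+,+) | b | b |
| (−,−) | $b^{-1}(1-\gamma)=b$ | $b^{-1}(1-\gamma)=b$ |
| unequal | $1-\gamma=b^2$ | $1-\gamma/2=(1+b^2)/2$ |

Thus (15) is a known constant times a zero-field Ising partition function. Joint pairs have ratio b, and pure pairs have ratio $r=(1+b^2)/(2b)>1$.

Let H be a 3-regular graph on h vertices, and let ℓ be a multiple of four. Replace each vertex of H by a copy of the graph in (H2), with D = Δ and T = 3ℓ, and make its edges joint pairs. For each edge of H, connect the two copies by ℓ pure pairs, using every terminal exactly once. The network is admissible, and every gene lies in Δ pairs.

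Under the product laws in (H2), a pure pair has expected weight

$$B_{=}=1+(r-1)\frac{1-\xi^2}2\qquad\text{or}\qquad B_{\ne}=1+(r-1)\frac{1+\xi^2}2,$$

according to whether the two copies have means of equal or opposite sign. Note that $B_{\ne}>B_=$.

Replacing all terminal laws by their mixtures changes the partition function by a factor of at most $4^h$. Replacing the average over the $2^h$ choices of signs by its largest term costs at most $2^h$. Hence

$$\Big|\log P(Y=0)-c_0h-\ell\log(B_{\ne}/B_=)\operatorname{maxcut}(H)\Big|\le h\log8,$$

where the constant $c_0$ does not depend on H.

Choose ℓ so that $\varepsilon_0\,\ell\log(B_{\ne}/B_=)>3+\log8$. The gadget now has constant size, so n and K are constant multiples of h. Replace γ by a fixed rational close enough to change log P(Y=0) by at most h. An approximation of P(Y=0) within a factor $e^h$ then determines maxcut(H) within $\varepsilon_0h$, which is NP-hard by (H3). All parameters are constants, so N = O(n). ∎

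#### Proof of Proposition 1

(a) Take the vertices of a 4-regular graph as genes and its edges as pure pairs with γ = 1. In (15), a set O contributes only if its complement S is independent. Its contribution to the sum is then $\lambda^n(16\lambda)^{-|S|}$. By (H1), approximation is NP-hard when 1/(16λ) > 27/16. This is equivalent to 0 < β/(1−α) < 1/28.

(b) Put $r=\sqrt{(1-\beta)/\alpha}>1$, and choose D with r > D/(D−2). Take the edges of a D-regular graph as genes. Each vertex defines a pattern on its D edges, with impurity 1 and coverage odds $\gamma/(1-\gamma)=r^{-D}$. Record all genes as altered.

A gene contributes α if neither of its patterns is covered, and 1−β otherwise. Move a factor r from each uncovered pattern to each of its genes. Covered and uncovered patterns then have equal weight. A gene has weight 1−β if its two patterns agree, and r(1−β) if they differ. The likelihood is therefore a known constant times the zero-field Ising partition function with ratio r, and (H1) applies. As above, γ may be replaced by a nearby rational at the cost of reducing c. ∎

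## References

1. Vandin F, Upfal E, Raphael BJ (2012) De novo discovery of mutated driver pathways in cancer. Genome Res 22: 375–385.
2. Leiserson MDM, Blokh D, Sharan R, Raphael BJ (2013) Simultaneous identification of multiple driver pathways in cancer. PLoS Comput Biol 9: e1003054.
3. Leiserson MDM, Wu HT, Vandin F, Raphael BJ (2015) CoMEt: a statistical approach to identify combinations of mutually exclusive alterations in cancer. Genome Biol 16: 160.
4. Constantinescu S, Szczurek E, Mohammadi P, Rahnenführer J, Beerenwinkel N (2016) TiMEx: a waiting time model for mutually exclusive cancer alterations. Bioinformatics 32: 968–975.
5. Szczurek E, Beerenwinkel N (2014) Modeling mutual exclusivity of cancer mutations. PLoS Comput Biol 10: e1003503.
6. Heckerman D (1989) A tractable inference algorithm for diagnosing multiple diseases. In: Proc UAI.
7. Dagum P, Luby M (1993) Approximating probabilistic inference in Bayesian belief networks is NP-hard. Artif Intell 60: 141–153.
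8. Jerrum M, Sinclair A (1989) Approximating the permanent. SIAM J Comput 18: 1149–1178.
9. McQuillan C (2013) Approximating Holant problems by winding. arXiv:1301.2880.
10. Huang L, Lu P, Zhang C (2016) Canonical paths for MCMC: from art to science. In: Proc SODA.
11. Chen Z, Gu Y (2024) Fast sampling of b-matchings and b-edge covers. In: Proc SODA.
12. Guo H, Lu P (2018) Uniqueness, spatial mixing, and approximation for ferromagnetic 2-spin systems. ACM Trans Comput Theory 10(4).
13. Chen X, Feng W, Ju Z, Miao T, Yin Y, Zhang X (2025) Faster mixing of the Jerrum–Sinclair chain. In: Proc FOCS.
14. Anari N, Liu K, Oveis Gharan S (2020) Spectral independence in high-dimensional expanders and applications to the hardcore model. In: Proc FOCS.
15. Chen Y, Eldan R (2022) Localization schemes: a framework for proving mixing bounds for Markov chains. In: Proc FOCS.
16. Chen X, Chen Z, Yin Y, Zhang X (2025) Rapid mixing at the uniqueness threshold. In: Proc STOC.
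17. Sly A, Sun N (2014) Counting in two-spin models on d-regular graphs. Ann Probab 42: 2383–2416.
18. Levin DA, Peres Y (2017) Markov Chains and Mixing Times, 2nd edition. American Mathematical Society.
19. Jerrum M, Valiant LG, Vazirani VV (1986) Random generation of combinatorial structures from a uniform distribution. Theor Comput Sci 43: 169–188.
20. Berman P, Karpinski M (1999) On some tighter inapproximability results. In: Proc ICALP.
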